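# The Price of Greed in the Randomized Minimax Strategy for Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A black-box function with a known Euclidean Lipschitz bound is to be maximized over a convex body in $\mathbb R^n$. The minimax strategy places each evaluation so that the *maximum loss*, i.e., the worst-case optimality gap, is as small as possible after that one evaluation. We ask what this greedy rule achieves in the long run, compared with the smallest maximum loss $L_K$ that $K$ jointly planned evaluations can guarantee. When applied to the whole domain, the deterministic rule can fail to converge, even for a concave quadratic function in the plane for which every minimax solution is unique. If the new point is instead drawn from a minimax distribution, the strategy converges. Moreover, for all $K$ and $0<\varepsilon\le1$ it reaches the maximum loss $(1+\varepsilon)L_K$ after an expected number of
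$$O\big(K^2\varepsilon^{-1}\min\{\sqrt n,\,K/\varepsilon\}\ln^2(2K/\varepsilon)\big)$$
evaluations. In particular, there is a polynomial bound that is independent of the dimension, whereas the maximum gain (Piyavskii–Shubert) strategy can need $e^{\Omega(n)}$ evaluations for $K=1$ and $\varepsilon=1/250$. The square cannot be avoided: for $\varepsilon=1/250$, large $K$ and $n\ge1+32\ln K$, there are initial data from which the randomized strategy needs $\Omega(K^2/\ln K)$ evaluations in expectation.

**Keywords:** global optimization, minimax optimization, Lipschitz optimization, mixed strategies

## 1 Introduction

We study the problem of finding
$$f^*=\max_{\mathbf x\in\Omega}f(\mathbf x),\tag{1}$$
where $\Omega\subset\mathbb R^n$ is compact and convex with non-empty interior, and $f$ is accessible only through expensive evaluations. An upper bound on the Euclidean Lipschitz norm of $f$ is known. The largest optimality gap compatible with the evaluations made so far is called the *maximum loss* by Jakobsson, Lindroth and Strömberg [8]. Three rules for the next evaluation point are to

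1. choose a point at which $f$ can be as large as possible,
2. choose a point that minimizes the worst-case loss after the evaluation, and
3. draw the point from a distribution that minimizes the worst-case expected loss after the evaluation.

The first is the *maximum gain* strategy of Piyavskii [12] and Shubert [14]; see [11] for several variables. The second is the *minimax* strategy of [8]. Its solution is often non-unique, and much of [8] concerns the choice of a smaller reference set that restores uniqueness. The third is what minimax usually means in decision theory, and we call it the *randomized minimax* strategy. Worst-case optimal search goes back to Sukharev [15, 16], who also constructed a randomized algorithm that is optimal in one step [17].

It is observed in [8] that the minimax strategy is a greedy substitute for planning $K$ points jointly, and it is suggested that it should compare best with maximum gain in high dimensions. This raises the question of the present article: *how many greedy steps does it take to match $K$ planned ones?* For the randomized strategy the answer is at most about $K^2\sqrt n$. It is also at most about $K^3$, whatever the dimension. In dimensions from $1+32\ln K$ to $K^{o(1)}$, and for a small fixed relative tolerance, the worst case is $K^{2+o(1)}$. For the two deterministic strategies no polynomial bound exists.

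We know of no earlier guarantee of this kind for a one-step minimax rule. The available bounds for maximum gain [1, 2, 6] involve an integral of $f$, with constants that are exponential in $n$. The argument of Gonzalez [5] shows that $K$ maximum gain steps come within a factor two of the best plan, but gives nothing for ratios near one. For robust submodular objectives, deterministic greedy selection can be arbitrarily poor [9]. The remedies in [3, 9, 18] change the objective or solve a game whose decisions are whole $K$-point sets, whereas the rule studied here never looks beyond the next point.

The article is organized as follows. Section 2 defines the strategies and the benchmark. In Section 3 we derive optimality conditions for the randomized minimax problem and use them to prove convergence. The main result, Theorem 4.1, is proved in Section 4. Section 5 analyzes three test problems, which show the divergence of the deterministic minimax strategy, the exponential cost of maximum gain, and the quadratic lower bound. Section 6 contains conclusions. Throughout, we count evaluations of $f$ and not the work needed to choose them.

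## 2 Problem formulation

This section fixes the notation and writes the minimax problems in terms of the upper envelope function. We scale $f$ so that the Lipschitz bound is one. The closed Euclidean ball is denoted by $B(\mathbf z,r)$, the point mass at $\mathbf y$ by $\delta_{\mathbf y}$, and $a_+=\max\{a,0\}$.

### 2.1 The maximum loss in the Lipschitz space

**DEFINITION 2.1 (Maximum loss [8])** *For a function $s$, a function set $\mathcal F$ and a finite evaluation set $E\subset\Omega$, let*
$$\lambda(s,E)=\max_\Omega s-\max_E s,\qquad \mathcal{ML}(\mathcal F,E)=\sup_{s\in\mathcal F}\lambda(s,E).$$

In [8] the first maximum may be restricted to a reference set. Here the reference set is always $\Omega$.

We start from a non-empty finite set $E_0$ on which $f$ is known, and iteration $t=0,1,\dots$ adds a point $\mathbf y_t$, giving $E_{t+1}$. Let $\mathcal F_t$ consist of the 1-Lipschitz functions on $\Omega$ that agree with $f$ on $E_t$. Define
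$$b_t=\max_{E_t}f,\qquad \mathcal U_t(\mathbf x)=\min_{\mathbf e\in E_t}\{f(\mathbf e)+\|\mathbf x-\mathbf e\|\},\qquad g_t=\mathcal U_t-b_t,\qquad G_t=\max_\Omega g_t .$$
Then $\mathcal U_t$ is the upper envelope of $\mathcal F_t$, and $G_t=\mathcal{ML}(\mathcal F_t,E_t)\ge f^*-b_t$. The function $g_t$ is 1-Lipschitz and vanishes at the best point of $E_t$. Since $b_{t+1}=\max\{b_t,f(\mathbf y_t)\}$, we have
$$g_{t+1}(\mathbf x)\le\min\{g_t(\mathbf x),\|\mathbf x-\mathbf y_t\|\}.\tag{2}$$
If $f$ is constant, then $g_t=\operatorname{dist}(\cdot,E_t)$.

For a probability measure $\nu$ on $\Omega$, the worst-case expected loss is
$$H_t(\nu)=\sup_{s\in\mathcal F_t}\int\lambda(s,E_t\cup\{\mathbf y\})\,d\nu(\mathbf y).$$
The following representation extends [8, Theorem 3.2].

**PROPOSITION 2.2** *For every non-empty finite $Y\subset\Omega$ and every probability measure $\nu$ on $\Omega$,*
$$\mathcal{ML}(\mathcal F_t,E_t\cup Y)=\max_{\mathbf x\in\Omega}\min\{g_t(\mathbf x),\operatorname{dist}(\mathbf x,Y)\},\tag{3}$$
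$$H_t(\nu)=\max_{\mathbf x\in\Omega}\int\min\{g_t(\mathbf x),\|\mathbf x-\mathbf y\|\}\,d\nu(\mathbf y).\tag{4}$$

**Proof** If $s\in\mathcal F_t$ is maximal at $\mathbf x$, then $\lambda(s,E_t\cup Y)\le\min\{g_t(\mathbf x),\operatorname{dist}(\mathbf x,Y)\}$ for all $Y$. Conversely, only points with $g_t(\mathbf x)\ge0$ matter on the right hand sides. For such a point, the function
$$s_{\mathbf x}=\max\big\{\min\{\mathcal U_t,b_t\},\ \mathcal U_t(\mathbf x)-\|\cdot-\mathbf x\|\big\}$$
belongs to $\mathcal F_t$ and gives equality for all $Y$ at once. ∎

### 2.2 The strategies and the benchmark

The maximum gain strategy chooses a maximizer of $g_t$. The deterministic minimax strategy chooses a minimizer of $h_t(\mathbf y)=H_t(\delta_{\mathbf y})$.

**DEFINITION 2.3 (Randomized minimax strategy)** *In iteration $t$, choose a minimizer $\nu_t$ of $H_t$ and draw $\mathbf y_t$ from $\nu_t$. We write $V_t=H_t(\nu_t)$.*

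By (4), $H_t$ is convex and weakly continuous, so a minimizer exists. Ties may be broken by any measurable rule.

**DEFINITION 2.4 (The benchmark)** *For an integer $K\ge1$ and $\varepsilon>0$, let*
$$L_K=\min_{Y\subset\Omega,\ 1\le|Y|\le K}\mathcal{ML}(\mathcal F_0,E_0\cup Y),\qquad T_K(\varepsilon)=\inf\{t:G_t\le(1+\varepsilon)L_K\}.$$

Thus $L_K$ is the optimal value of the parallel minimax problem [8, (16)]. No sequential strategy can guarantee a smaller $G_K$, because equality holds in (2) at every step when $f=\min\{\mathcal U_0,b_0\}$. This observation is essentially Sukharev's [15].

## 3 Optimality conditions and convergence

We first show that a minimax distribution avoids the parts of the domain where little can be gained. The control points of the deterministic theory [8, Proposition 4.8] are replaced by a least favourable prior.

**PROPOSITION 3.1** *There is a probability measure $\mu$ on $\Omega$, with $g_t\ge V_t$ on its support, such that every point of $\operatorname{supp}\nu_t$ maximizes*
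$$I(\mathbf y)=\int\big(g_t(\mathbf x)-\|\mathbf x-\mathbf y\|\big)_+\,d\mu(\mathbf x)$$
*over $\Omega$. Moreover, $V_t\ge G_t/4$.*

**Proof** Put $\kappa(\mathbf x,\mathbf y)=\min\{g_t(\mathbf x),\|\mathbf x-\mathbf y\|\}$. A zero-sum game with a continuous payoff on compact metric spaces has optimal mixed strategies [4]. Hence there is a $\mu$ with
$$\int\kappa(\mathbf x,\mathbf y)\,d\mu(\mathbf x)\ge V_t\quad\text{for all }\mathbf y,\qquad \int\kappa(\mathbf x,\mathbf y)\,d\nu_t(\mathbf y)\le V_t\quad\text{for all }\mathbf x .$$
By Fubini's theorem and continuity, equality holds for $\mathbf y\in\operatorname{supp}\nu_t$ and for $\mathbf x\in\operatorname{supp}\mu$, respectively. The first two claims follow from $\kappa=g_t(\mathbf x)-(g_t(\mathbf x)-\|\mathbf x-\mathbf y\|)_+$.

Let $\hat{\mathbf x}$ maximize $g_t$. The segment from $\hat{\mathbf x}$ to the best point of $E_t$ has length at least $G_t$. Its point $\mathbf x'$ at distance $G_t/2$ from $\hat{\mathbf x}$ has $g_t(\mathbf x')\ge G_t/2$. By the triangle inequality, $\kappa(\hat{\mathbf x},\mathbf y)+\kappa(\mathbf x',\mathbf y)\ge G_t/2$ for all $\mathbf y$, whence $V_t\ge G_t/4$. ∎

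Note that $I(\mathbf y)$ is the expected improvement at $\mathbf y$ when the objective function is $s_{\mathbf x}$ with $\mathbf x$ drawn from $\mu$.

**LEMMA 3.2** *If $G_t>0$, then $g_t(\mathbf y)\ge G_t/(22n^2)$ for every $\mathbf y\in\operatorname{supp}\nu_t$.*

**Proof** Drop the index $t$ and let $A=\{\mathbf x\in\operatorname{supp}\mu:\|\mathbf x-\mathbf y\|<g(\mathbf x)\}$. Since $I$ is positive on $\operatorname{supp}\mu$, we have $I(\mathbf y)>0$ and so $\mu(A)>0$. The Lipschitz property gives $I(\mathbf y)\le g(\mathbf y)\mu(A)$.

Consider the $2n$ points obtained by moving $\mathbf y$ a distance $V/(2\sqrt n)$ along a coordinate axis. For $\mathbf x\in A$ and $r=\|\mathbf x-\mathbf y\|$, one of them, $\mathbf y'$, satisfies
$$\|\mathbf x-\mathbf y'\|^2\le r^2-\frac{rV}{n}+\frac{V^2}{4n}\le g(\mathbf x)^2-\frac{3g(\mathbf x)V}{4n}.$$
The second inequality holds at $r=0$ and at $r=g(\mathbf x)$ because $g(\mathbf x)\ge V$, and in between by convexity. Thus $\|\mathbf x-\mathbf y'\|\le g(\mathbf x)-3V/(8n)$. This remains true when $\mathbf y'$ is projected onto $\Omega$. Summing $I$ over the $2n$ projected points and using the maximality of $I(\mathbf y)$, we get
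$$\frac{3V}{8n}\mu(A)\le 2n\,I(\mathbf y)\le2n\,g(\mathbf y)\mu(A).$$
Finally, use $V\ge G/4$. ∎

**THEOREM 3.3** *With probability one, the randomized minimax strategy gives $G_t\to0$. More precisely, for $\xi>0$ the number of iterations with $G_t>\xi$ is at most*
$$\frac{(220\,n^2\operatorname{diam}\Omega)^n}{\operatorname{vol}\Omega}\int_\Omega\frac{d\mathbf x}{(f^*-f(\mathbf x)+\xi)^n}.$$

**Proof** We use the packing argument known from the maximum gain strategy [1, 2]. Since $G_0\le\operatorname{diam}\Omega$, we may assume $\xi\le\operatorname{diam}\Omega$. Put $\alpha=1/(22n^2)$ and $r=f^*-f+\xi$.

If $s<t$ and $G_t>\xi$, then $G_t\ge(f^*-b_t+\xi)/2$, and Lemma 3.2 gives
$$\|\mathbf y_t-\mathbf y_s\|\ge b_t-f(\mathbf y_s)+\alpha G_t\ge\tfrac{\alpha}{2}\,r(\mathbf y_s).$$
As $r$ is 1-Lipschitz, $r(\mathbf y_s)+r(\mathbf y_t)\le(5/\alpha)\|\mathbf y_t-\mathbf y_s\|$. The balls $B(\mathbf y_t,\alpha r(\mathbf y_t)/5)$ with $G_t>\xi$ therefore have disjoint interiors.

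By convexity, each ball meets $\Omega$ in a set of volume at least $(\alpha r(\mathbf y_t)/(5\operatorname{diam}\Omega))^n\operatorname{vol}\Omega$, and on this set $r\le2r(\mathbf y_t)$. Each ball thus contributes at least $(\alpha/(10\operatorname{diam}\Omega))^n\operatorname{vol}\Omega$ to the integral. ∎

In fixed dimension this is the order known for maximum gain. When the Lipschitz norm of $f$ is strictly below the bound, it is optimal up to a logarithm [1]; see [19] for a lower bound without the logarithm in the maximum norm. The constant in Theorem 3.3 grows rapidly with $n$, and the next section gives a bound of a different kind.

## 4 Greedy steps versus planned steps

This section contains the main result. The strategy is given neither $K$ nor $\varepsilon$, so the bound holds for all their values along the same run.

### 4.1 The upper bound

**THEOREM 4.1** *There is an absolute constant $C$ with the following property. For every convex body $\Omega\subset\mathbb R^n$, every 1-Lipschitz $f$, every non-empty finite $E_0$, every $K\ge1$ and every $0<\varepsilon\le1$, the randomized minimax strategy satisfies*
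$$\mathbb E\,T_K(\varepsilon)\le C\,\frac{K^2}{\varepsilon}\,\min\Big\{\sqrt n,\ \frac K\varepsilon\Big\}\,\ln^2\frac{2K}{\varepsilon}.$$

The proof rests on two lemmas. Write $L=L_K$, and let $\mathbf z_1,\dots,\mathbf z_K$ be an optimal plan, with repetitions allowed. By (2) and (3),
$$\{g_t>L\}\subseteq\{g_0>L\}\subseteq\bigcup_{j=1}^KB(\mathbf z_j,L)\qquad\text{for all }t.\tag{5}$$

**LEMMA 4.2** *It holds that $G_0\le(2K+1)L$. If $v\ge\max\{G_t,L\}$, then $V_t\le v-(v-L)/K$.*

**Proof** Follow the segment from a maximizer of $g_0$ towards the best point of $E_0$. On an initial part of length $G_0-L$ we have $g_0>L$, so (5) gives $G_0-L\le2KL$.

For the second claim, insert $\nu=\frac1K\sum_j\delta_{\mathbf z_j}$ in (4). If $g_t(\mathbf x)\le L$, the integral is at most $L$. Otherwise, by (5), one of its $K$ terms is at most $L$ and the others are at most $v$. ∎

Lemma 4.2 says that every high point is lowered in expectation. To lower the maximum, all of the infinitely many high points must be lowered. The next lemma bounds the time this takes.

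**LEMMA 4.3** *Let $\mathbf z_1,\dots,\mathbf z_K\in\mathbb R^n$, $v>0$ and $0<\beta\le1$. Put $\Lambda=\ln(16/\beta)$ and*
$$m(\beta)=\Big\lceil\frac{16}{\beta}\Big(\min\Big\{19\sqrt{(n+1)\Lambda},\ \frac{136\Lambda}{\beta}\Big\}+\ln K+2\Big)\Big\rceil .$$
*Let $\mathbf y_0,\mathbf y_1,\dots$ be random points such that $\mathbf y_t$ has conditional distribution $\nu_t$ given the past. Call $\mathbf x\in\bigcup_jB(\mathbf z_j,v)$ a survivor if, for all $t<m(\beta)$,*
$$\|\mathbf x-\mathbf y_t\|\ge v\qquad\text{and}\qquad\int\min\{v,\|\mathbf x-\mathbf y\|\}\,d\nu_t(\mathbf y)\le(1-\beta)v .$$
*Then, with probability at least $1/2$, there is no survivor.*

The proof is given in Section 4.2.

**Proof of Theorem 4.1** If $L=0$, then $G_0=0$ and there is nothing to prove. Otherwise define
$$\Delta_k=2KL\Big(1-\frac1{2K}\Big)^k,\qquad v_k=L+\Delta_k,\qquad\beta_k=\frac{\Delta_k}{2Kv_{k+1}}\le1 .$$
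Then $G_0\le v_0$. Let $k^*$ be the first index with $\Delta_{k^*}\le\varepsilon L$, so that $k^*\le1+2K\ln(2K/\varepsilon)$.

Condition on the history up to a time $t$ with $G_t\le v_k$. For all $s\ge t$, Lemma 4.2 gives
$$V_s\le v_k-\Delta_k/K=(1-\beta_k)v_{k+1}.$$
Put $m_k=m(\beta_k)$ and suppose that $g_{t+m_k}(\mathbf x)>v_{k+1}$ for some $\mathbf x$. By (5), $\mathbf x$ lies in one of the balls $B(\mathbf z_j,v_{k+1})$. For $t\le s<t+m_k$, (2) gives $g_s(\mathbf x)>v_{k+1}$ and $\|\mathbf x-\mathbf y_s\|>v_{k+1}$. Then (4) gives
$$\int\min\{v_{k+1},\|\mathbf x-\mathbf y\|\}\,d\nu_s(\mathbf y)\le V_s\le(1-\beta_k)v_{k+1}.$$
So $\mathbf x$ is a survivor of these $m_k$ iterations. By Lemma 4.3, $G_{t+m_k}\le v_{k+1}$ with conditional probability at least $1/2$.

The expected time to pass from level $v_k$ to level $v_{k+1}$ is therefore at most $2m_k$, and $\mathbb E\,T_K(\varepsilon)\le2\sum_{k<k^*}m_k$. For $k<k^*$ we have $1/\beta_k\le2K(1+L/\Delta_k)\le4K/\varepsilon$. Hence, with an absolute constant $C'$,
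$$m_k\le\frac{C'}{\beta_k}\min\Big\{\sqrt n,\frac K\varepsilon\Big\}\ln\frac{2K}\varepsilon .$$
Summing a geometric series gives $\sum_{k<k^*}L/\Delta_k\le2K/\varepsilon$. Thus $\sum_{k<k^*}1/\beta_k\le2K(k^*+2K/\varepsilon)$, and the theorem follows. ∎

Exact minimax solutions are not needed. Suppose that $\nu_t$ achieves a fraction $\alpha\in(0,1]$ of the optimal decrease, i.e., $G_t-H_t(\nu_t)\ge\alpha(G_t-V_t)$. Lemma 4.2 then gives $H_t(\nu_t)\le v-\alpha(v-L)/K$, and the same proof yields the bound with $K$ replaced by $\lceil K/\alpha\rceil$ on the right hand side.

### 4.2 Removing all survivors

A union bound over a fine grid would cost a factor $n$. Instead we smooth the survivor by Gaussian noise, as in the margin bounds of Langford and Shawe-Taylor [10], and use a change of measure for martingales as in [13]. Integrating over the margin gives both terms of the minimum in $m(\beta)$.

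**Proof of Lemma 4.3** Scale so that $v=1$, and write $m=m(\beta)$ and $d=n+1$. For $\boldsymbol\theta=(\mathbf u,w)\in\mathbb R^n\times\mathbb R$ and $\gamma\in[\beta/2,1]$, define
$$q_{j,\boldsymbol\theta}(\mathbf y)=2\mathbf u^{\mathrm T}(\mathbf y-\mathbf z_j)+w-\|\mathbf y-\mathbf z_j\|^2,\qquad A_{j,\boldsymbol\theta,\gamma}=\{\mathbf y\in B(\mathbf z_j,2):q_{j,\boldsymbol\theta}(\mathbf y)>\gamma/2\},$$
$$S_{j,\boldsymbol\theta,\gamma}=\sum_{t<m}\Big(\tfrac12\nu_t(A_{j,\boldsymbol\theta,\gamma})-\mathbf 1\{\mathbf y_t\in A_{j,\boldsymbol\theta,\gamma}\}\Big).$$
Since $1-(1-e^{-1})p\le e^{-p/2}$ for $p\in[0,1]$, successive conditioning gives $\mathbb E\exp S_{j,\boldsymbol\theta,\gamma}\le1$.

Let $\sigma^2=\gamma^2/(136\Lambda)$, and let $P_\gamma$ be the centred normal distribution on $\mathbb R^d$ with covariance $(\sigma^2+1/d)\mathbf I$. Put
$$M_\gamma=\frac1K\sum_{j=1}^K\int\exp S_{j,\boldsymbol\theta,\gamma}\,dP_\gamma(\boldsymbol\theta),\qquad Z=\int_{\beta/2}^1M_\gamma\,d\gamma .$$
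Then $\mathbb EZ\le1$, so $Z\le2$ with probability at least $1/2$. It remains to show that the existence of a survivor forces $Z>2$.

Let $\mathbf x\in B(\mathbf z_j,1)$ be a survivor, and put $\boldsymbol\theta_{\mathbf x}=(\mathbf x-\mathbf z_j,\ 1-\|\mathbf x-\mathbf z_j\|^2)$. Note that $\|\boldsymbol\theta_{\mathbf x}\|\le1$. Let $Q_\gamma$ be normal with mean $\boldsymbol\theta_{\mathbf x}$ and covariance $\sigma^2\mathbf I$. For $\mathbf y\in B(\mathbf z_j,2)$ and $\boldsymbol\theta\sim Q_\gamma$, the variable $q_{j,\boldsymbol\theta}(\mathbf y)$ is normal with mean $1-\|\mathbf x-\mathbf y\|^2$ and variance at most $17\sigma^2$. This has two consequences.

- Since $\|\mathbf x-\mathbf y_t\|\ge1$, the point $\mathbf y_t$ belongs to $A_{j,\boldsymbol\theta,\gamma}$ with $Q_\gamma$-probability at most $\exp(-\gamma^2/(136\sigma^2))=\beta/16$.
- Every $\mathbf y\in B(\mathbf x,1-\gamma)$ lies in $B(\mathbf z_j,2)$ and gives a mean of at least $\gamma$. It therefore belongs to $A_{j,\boldsymbol\theta,\gamma}$ with $Q_\gamma$-probability at least $1/2$.

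Hence
$$\int S_{j,\boldsymbol\theta,\gamma}\,dQ_\gamma\ \ge\ \sum_{t<m}\Big(\tfrac14\nu_t\big(B(\mathbf x,1-\gamma)\big)-\tfrac{\beta}{16}\Big).\tag{6}$$
On the other hand, Jensen's inequality gives $\int S\,dQ\le\mathrm{KL}(Q\|P)+\ln\int e^S\,dP$, where KL denotes relative entropy. In our case
$$\mathrm{KL}(Q_\gamma\|P_\gamma)=\frac d2\ln\Big(1+\frac1{d\sigma^2}\Big)+\frac{\|\boldsymbol\theta_{\mathbf x}\|^2-1}{2(\sigma^2+1/d)} .$$
Using $\|\boldsymbol\theta_{\mathbf x}\|\le1$ and $\ln M_\gamma\le M_\gamma$, we obtain
$$\int S_{j,\boldsymbol\theta,\gamma}\,dQ_\gamma\ \le\ \frac d2\ln\Big(1+\frac{136\Lambda}{d\gamma^2}\Big)+\ln K+M_\gamma .\tag{7}$$

Now integrate (6) and (7) over $\gamma\in[\beta/2,1]$. As $\mathbf x$ is a survivor,
$$\int_0^1\nu_t\big(B(\mathbf x,1-\gamma)\big)\,d\gamma=\int(1-\|\mathbf x-\mathbf y\|)_+\,d\nu_t(\mathbf y)\ge\beta .$$
The range $\gamma<\beta/2$ contributes at most $\beta/2$ to this, so the right hand side of (6) integrates to at least $m\beta/16$.

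The first term on the right in (7) integrates to less than $\frac\pi2\sqrt{136\,d\Lambda}<19\sqrt{d\Lambda}$, because $\int_0^\infty\ln(1+a^2/\gamma^2)\,d\gamma=\pi a$. It also integrates to less than $136\Lambda/\beta$, because $\ln(1+u)\le u$. Therefore
$$\frac{m\beta}{16}<\min\Big\{19\sqrt{d\Lambda},\ \frac{136\Lambda}\beta\Big\}+\ln K+Z,$$
and the definition of $m$ gives $Z>2$. ∎

## 5 Test problems

We analyze three problems on box-constrained domains. They show that neither deterministic strategy satisfies Theorem 4.1, and that the exponent two cannot be lowered.

### 5.1 Problem I - A concave quadratic objective function

**PROPOSITION 5.1** *Let $\Omega=[0,1]\times[-1,1]$, $f(\mathbf x)=x_2/2-x_1^2/4$ and $E_0=\{(1,0)\}$. In every iteration of the deterministic minimax strategy, $h_t$ has the unique minimizer $\mathbf y_t=(3^{-t-1},0)$. Consequently $b_t<0$ for all $t$, although $f^*=1/2$.*

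**Proof** The Lipschitz norm of $f$ is $1/\sqrt2$. Put $r_j=3^{-j}$, and assume inductively that $E_t=\{(r_j,0):0\le j\le t\}$. With $r=r_t$,
$$g_t(\mathbf x)=\min_{0\le j\le t}\big\{\|\mathbf x-(r_j,0)\|-(r_j^2-r^2)/4\big\}.$$
Let $\mathbf y=(r/3,0)$ and $d=\sqrt{1+r^2/9}$. We first check that $h_t(\mathbf y)\le d$.

- If $x_1\le2r/3$, then $\|\mathbf x-\mathbf y\|\le d$.
- If $2r/3\le x_1\le r$, the term $j=t$ gives $g_t(\mathbf x)\le d$.
- If $r_{j+1}\le x_1\le r_j$ with $j<t$, the term $j$ gives $g_t(\mathbf x)\le\sqrt{1+4r_j^2/9}-2r_j^2/9\le1$.

Next, $g_t>d$ on $R=[0,2r/3)\times\{-1,1\}$. This is clear for the term $j=t$. For $j<t$ we have $3r\le r_j\le1$, and hence
$$\sqrt{1+(r_j-2r/3)^2}-d=\frac{(r_j-r)(r_j-r/3)}{\sqrt{1+(r_j-2r/3)^2}+d}\ge\frac25\cdot\frac23\,(r_j^2-r^2)>\frac{r_j^2-r^2}4 .$$
So $h_t(\mathbf y')\le d$ implies that $B(\mathbf y',d)$ contains the closure of $R$. This closure includes the corners of a rectangle with centre $\mathbf y$ and half-diagonal $d$, which forces $\mathbf y'=\mathbf y$. ∎

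The proof also gives $G_t>d\ge G_{t+1}$, so the maximum loss decreases strictly but stays above one. The convergence asserted in [8, Section 5.1] therefore fails for the reference set $\Omega$, even though $\Omega$ is here a convex domain of uniqueness in every iteration. The plan $(1/2,\pm1/2)$ gives $L_2\le1/\sqrt2$, so $T_2(\varepsilon)=\infty$ for $\varepsilon\le\sqrt2-1$.

### 5.2 Problem II - The cube

**PROPOSITION 5.2** *Let $\Omega=[-1,1]^n$ and $E_0=\{\mathbf 0\}$, so that $G_0=\sqrt n$.*

1. *For constant $f$, the maximum gain strategy has $G_t=\sqrt n$ for all $t<e^{n/8}$.*
2. *For every 1-Lipschitz $f$ and every integer $1\le k\le n$, the randomized minimax strategy reaches $G_t\le\sqrt{n-k/2}$ after an expected number of $O(4^kn^{3/2}(k+\ln n)^2)$ iterations.*

**Proof** As long as some vertex has distance $\sqrt n$ to $E_t$, the maximizers of $g_t$ are exactly these vertices. By Hoeffding's inequality [7], at most a fraction $e^{-n/8}$ of the vertices lie at distance less than $\sqrt n$ from a given vertex. This proves the first claim.

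The $K=2^k$ points $(\pm\frac12,\dots,\pm\frac12,0,\dots,0)$ with $k$ non-zero coordinates give $L_K^2\le n-3k/4$. For $\varepsilon=1/(10n)$ we get $(1+\varepsilon)^2L_K^2\le n-k/2$, and Theorem 4.1 applies. ∎

Taking $k=\lfloor n/20\rfloor$, the randomized strategy lowers the maximum loss by a fixed percentage in $O(e^{0.07n})$ expected iterations, while maximum gain has made no progress after $e^{0.12n}$ iterations for large $n$.

### 5.3 Problem III - Clusters of peaks

In this subsection $f\equiv0$ and $\varepsilon_0=1/250$.

**THEOREM 5.3**

1. *For every sufficiently large $K$ and every $n\ge1+32\ln K$, there are a cube $\Omega\subset\mathbb R^n$ and a finite set $E_0$ such that, with probability at least $1/2$ and however ties are broken, the randomized minimax strategy has*
$$T_K(\varepsilon_0)\ge\frac{K^2}{10^4\ln K}.$$
2. *For every $n\ge2$, there are a cube $\Omega\subset\mathbb R^n$ and a finite set $E_0$ for which the maximum gain strategy has $T_1(\varepsilon_0)\ge e^{(n-1)/32}$.*

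We arrange the peaks of $g_0$ in $K$ clusters, each of which can be lowered by one evaluation at its centre. The heights are staggered so that the currently highest peaks belong to different clusters. A greedy strategy then has no reason to visit a centre. The following lemma, proved in Appendix A, provides the peaks.

**LEMMA 5.4** *Let $n\ge2$, let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^{n-1}\times\{0\}$ have mutual distances at least one, and let $a_1,\dots,a_N\in[1-\varepsilon_0,1]$. Let the cube $\Omega$ contain all the balls $B(\mathbf p_i,1)$. Then there is a finite $E_0\subset\Omega$ such that $g_0=\operatorname{dist}(\cdot,E_0)$ satisfies $g_0(\mathbf p_i)=a_i$ for all $i$, and for $\mathbf x\in\Omega$,*
$$g_0(\mathbf x)>1-2\varepsilon_0\quad\Longrightarrow\quad g_0(\mathbf x)\le a_i-\|\mathbf x-\mathbf p_i\|/4\ \text{ for some }i.\tag{8}$$

There are $M\ge e^{(n-1)/32}$ unit vectors $\mathbf u_1,\dots,\mathbf u_M$ in $\mathbb R^{n-1}\times\{0\}$ with mutual inner products at most $1/4$. To see this, select normalized sign vectors greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-(n-1)/32}$ of them.

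Let $\mathbf z_j=(4j,0,\dots,0)$ for $j=1,\dots,K$. Given $N\le KM$, put $\eta=\varepsilon_0/N$. For $i=(k-1)K+j\le N$ with $1\le j\le K$, define
$$\mathbf p_i=\mathbf z_j+(1-10\varepsilon_0)\mathbf u_k,\qquad a_i=1-i\eta .$$
We say that $\mathbf p_i$ belongs to cluster $j$. Peaks in the same cluster are more than one apart, and peaks in different clusters are more than two apart. Take $\Omega$ and $E_0$ as in Lemma 5.4.

By (8), every point with $g_0>1-2\varepsilon_0$ is within $8\varepsilon_0$ of a peak, and hence within $1-2\varepsilon_0$ of a centre $\mathbf z_j$. Thus
$$L_K\le1-2\varepsilon_0,\qquad(1+\varepsilon_0)L_K<1-\varepsilon_0\le a_i\quad\text{for all }i.\tag{9}$$
Suppose that only peaks have been evaluated so far, and let $S$ be the set of indices of the remaining peaks. Then $g_t(\mathbf p_i)=a_i$ for $i\in S$. Also, (8) holds for $g_t$ with an index $i\in S$, since $g_t\le g_0$ and $g_t\le8\varepsilon_0$ within $8\varepsilon_0$ of an evaluated peak.

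For $|S|\ge2$, let $v=v(S)>0$ be the solution of $\sum_{i\in S}(1-v/a_i)_+=1$. Put $J=\{i\in S:a_i>v\}$, and $w_i=1-v/a_i$ for $i\in J$. Call $S$ *regular* if $v\ge1-\varepsilon_0$ and the peaks indexed by $J$ belong to different clusters.

**LEMMA 5.5** *If only peaks have been evaluated and $S$ is regular, then $\nu=\sum_{i\in J}w_i\delta_{\mathbf p_i}$ is the unique minimizer of $H_t$.*

**Proof** Let $g_t(\mathbf x)>v$. By (8) there is an $i\in J$ with $g_t(\mathbf x)\le a_i-r/4$, where $r=\|\mathbf x-\mathbf p_i\|$. Since $w_i\le\varepsilon_0<1/5$, the integral in (4) is at most
$$(1-w_i)(a_i-r/4)+w_ir\le(1-w_i)a_i=v .$$
Hence $H_t(\nu)\le v$.

Conversely, let $H_t(\nu')\le v$. Taking $\mathbf x=\mathbf p_i$ in (4) gives
$$\int\big(1-\|\mathbf y-\mathbf p_i\|/a_i\big)_+\,d\nu'(\mathbf y)\ge w_i,\qquad i\in J.$$
These integrands have disjoint supports. Their sum is therefore at most one, with equality only at the peaks indexed by $J$. Since $\sum_{i\in J}w_i=1$, it follows that $\nu'=\nu$. ∎

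**Proof of Theorem 5.3** For the second part, take $K=1$ and $N=M$. By (8), the maximum gain strategy evaluates $\mathbf p_1,\mathbf p_2,\dots,\mathbf p_N$ in turn. By (9), $T_1(\varepsilon_0)\ge N$.

For the first part, take $m=\lfloor K/2\rfloor$ and $N=\lfloor\varepsilon_0m^2/(4\ln K)\rfloor$. For large $K$,
$$2m<N\le K^2\le KM,\qquad \frac N2\ge\frac{K^2}{10^4\ln K},\qquad\frac{\eta m^2}2\ge2\ln K>1 .$$
Consider the Markov chain $S_t$, $t\le N/2$, that starts from $S_0=\{1,\dots,N\}$ and in each step removes an index $i\in J$ with probability $w_i$. By Lemma 5.5, the strategy follows this chain as long as its states are regular. In view of (9), it suffices to show that all these states are regular with probability at least $1/2$.

The level $v(S_t)$ is non-increasing, so every removed index has $a_i>v(S_t)$. Let $\ell_t$ be the number of indices $i\le N$ with $a_i>v(S_t)$, and let $J_t$ be the set $J$ belonging to $S_t$. Then $\ell_t=t+|J_t|\ge t+1$, and
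$$w_i\ge a_i-v(S_t)\ge(\ell_t-i)\eta,\qquad i\in J_t.\tag{10}$$
Summing (10) gives $\eta|J_t|(|J_t|-1)/2\le1$, whence $|J_t|\le m$. Therefore $\ell_t\le t+m<N$, and so $v(S_t)\ge a_N=1-\varepsilon_0$.

By (10), an index $i\le t$ that belongs to $S_t$ is removed in the next step with probability at least $(t+1-i)\eta$. For $i+m\le N/2$ it follows that
$$\mathbb P(i\in S_{i+m})\le\prod_{k=1}^m(1-k\eta)\le e^{-\eta m^2/2}\le K^{-2}.$$
With probability at least $1-N/(2K^2)\ge1/2$, none of these events occurs. In that case $J_t\subseteq(t-m,t+m]$ for all $t\le N/2$. Any $2m\le K$ consecutive peaks belong to different clusters, so all the states are regular. ∎

### 5.4 Discussion

Let $\varepsilon=1/250$ and $1+32\ln K\le n\le K^{o(1)}$. Theorems 4.1 and 5.3 together show that the worst-case value of $\mathbb E\,T_K(\varepsilon)$ is $K^{2+o(1)}$. In particular, no bound of the form $K^{2-\alpha}e^{o(n)}$ with $\alpha>0$ is possible. For $K=1$, the randomized strategy needs a bounded expected number of iterations in all dimensions, while maximum gain can need exponentially many.

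The square is due to looking only one step ahead, and not to ignorance of $K$. Evaluating optimal plans of sizes $1,2,4,\dots$ in succession reaches $L_K$ in fewer than $4K$ evaluations, but requires solving the joint problems.

The failure of maximum gain concerns ratios below two. Indeed, it always has $G_K\le2L_K$, by the argument of [5]. Otherwise, by (2), the points $\mathbf y_0,\dots,\mathbf y_K$ would lie in $\{g_0>L_K\}$ at mutual distances exceeding $2L_K$, contradicting (5).

## 6 Conclusions and outlook

Randomizing the decision turns the minimax problem into a convex problem over the whole domain, so that no reference set has to be constructed. For Euclidean Lipschitz classes on convex bodies, the resulting strategy converges and obeys the same integral bound as maximum gain in fixed dimension. It also comes within a factor $1+\varepsilon$ of every $K$-point plan in an expected number of steps that is polynomial in $K$ and $1/\varepsilon$, uniformly in the dimension. The advantage over maximum gain in high dimensions that was anticipated in [8] thus holds for the randomized strategy, and it can be exponential.

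Several questions remain. For a fixed $\varepsilon\le1/250$, the best exponent of $K$ in a dimension-free bound lies between two and three, and we have not determined it. Nor have we determined the optimal dependence on $\varepsilon$. Computing $\nu_t$ is an infinite linear program whose constraints involve a global maximization, and its cost has not been studied here. Finally, Proposition 5.1 does not cover the descent sets proposed as reference sets in [8].

## A Appendix

**Proof of Lemma 5.4** Write $\mathbf x=(\mathbf x',x_n)$. Let $X$ be the compact set obtained from $\Omega$ by removing the interiors of the balls $B(\mathbf p_i,a_i)$.

For every unit vector $\mathbf u$ there is a unit vector $\mathbf w$ with $\|\mathbf w'\|=2/5$ and $\mathbf u^{\mathrm T}\mathbf w\ge\frac25(\|\mathbf u'\|+|u_n|)\ge\frac25$. By compactness, there is a finite set $W$ of unit vectors with $\|\mathbf w'\|=2/5$ such that $\max_{\mathbf w\in W}\mathbf u^{\mathrm T}\mathbf w>1/3$ for all unit vectors $\mathbf u$.

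The points $\mathbf p_i+a_i\mathbf w$, $\mathbf w\in W$, belong to $X$. Indeed, for $l\ne i$ and $D=\|\mathbf p_l-\mathbf p_i\|\ge1$,
$$\|\mathbf p_i+a_i\mathbf w-\mathbf p_l\|^2\ge a_i^2+D(D-4/5)>1 .$$
Let $E_0$ consist of these points together with a finite $\varepsilon_0$-dense subset of $X$. Then $g_0(\mathbf p_i)=a_i$.

Now let $g_0(\mathbf x)>1-2\varepsilon_0$, so that $\operatorname{dist}(\mathbf x,X)>1-3\varepsilon_0$. Choose $i$ to maximize $a_i^2-\|\mathbf x'-\mathbf p_i'\|^2$. Since $\mathbf x\notin X$, this maximum equals $\omega^2$ for some $\omega>|x_n|$. The points $(\mathbf x',\pm\omega)$ belong to $X$, whence $\omega-|x_n|>1-3\varepsilon_0$. With $r=\|\mathbf x-\mathbf p_i\|$ we get
$$r^2=a_i^2-\omega^2+x_n^2\le1-(\omega-|x_n|)^2<6\varepsilon_0<1/36 .$$
In particular, $r\le8a_i/45$. Choosing $\mathbf w\in W$ with $(\mathbf x-\mathbf p_i)^{\mathrm T}\mathbf w\ge r/3$, we conclude that
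$$g_0(\mathbf x)^2\le\|\mathbf x-\mathbf p_i-a_i\mathbf w\|^2\le a_i^2-\tfrac23a_ir+r^2\le(a_i-r/4)^2,$$
which proves (8). ∎
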